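# Bounding Pseudo-Counts through Their Totals

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-counts can replace visit counts in an exploration bonus when the two are comparable. The main theorem of Ali Taïga, Courville and Bellemare (2018) gives such a comparison in finite time, over any state abstraction. We prove it with one chain of inequalities, by comparing the pseudo-count *total* with the number of observations. The constants need a correction: under the printed hypothesis they are $a^2/d$ and $b^2/c$, not $a^2c$ and $b^2d$. A two-state example attains the former and violates the latter. The printed constants hold if one quotient in the hypothesis is inverted. Finally, the same starting point gives a short proof of their theorem on correcting over-estimation.

## 1 Introduction

Count-based exploration rewards an agent for trying what it has seldom tried. MBIE-EB (Strehl and Littman, 2008), for example, adds a bonus $\beta/\sqrt N$ to the reward of a state-action pair visited $N$ times. For large domains, Bellemare et al. (2016) replace $N$ by a *pseudo-count* $\hat N$ computed from a density model.

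Ali Taïga et al. (2018, Theorem 2) show that $\hat N$ stays within constant factors of $N$ whenever the model's probabilities and updates stay within constant factors of the empirical ones. Their analysis of under- and over-exploration rests on this theorem. Their proof expands $\hat N/N$ using the closed form of $\hat N$. It then rewrites the result as a product of three ratios, with the help of a lemma on the empirical distribution, and bounds each ratio.

We work instead with the pseudo-count total $\hat n$. It obeys the same linear equation for the model that the number of observations $n$ obeys for the empirical distribution, so the two can be compared directly. This removes the expansion, the factorization and the auxiliary lemma. The argument never divides by $N$, so it covers unvisited pairs, and it also yields a bound on $\hat n$.

The theorem is false exactly as printed, because two constants appear on the wrong side of a fraction. We prove the corrected statement under the original hypothesis and show that its bounds are attained. The over-exploration factor is unaffected. All proofs are in Appendix A and use no outside result.

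## 2 Background and Notations

### 2.1 State abstraction

Let $\mathcal S_G$ be a finite set of ground states, $\mathcal A$ a finite set of actions, and $\phi:\mathcal S_G\to\mathcal S_A$ an abstraction. A *history* $h$ is a sequence of $n\ge1$ ground state-action pairs. A *density model* assigns to each history a probability distribution on $\mathcal S_G\times\mathcal A$.

Summing over aggregated states gives a distribution $\rho(\cdot\,;h)$ on abstract pairs $x\in\mathcal S_A\times\mathcal A$. We write $N(x;h)$ for the number of entries of $h$ that map to $x$, and $\mu(x;h)=N(x;h)/n$ for the empirical distribution.

Fix $h$ and $x$, and let $h'$ be $h$ followed by any ground pair that maps to $x$. We abbreviate
$$N=N(x;h),\qquad \rho=\rho(x;h),\qquad \rho'=\rho(x;h'),\qquad \Delta\rho=\rho'-\rho,$$
and define $\mu,\mu',\Delta\mu$ in the same way. Ali Taïga et al. mark these abstract quantities with a superscript A.

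### 2.2 Pseudo-counts

The pseudo-count $\hat N$ and its total $\hat n$ (Bellemare et al., 2016) are defined by
$$\hat N=\hat n\rho,\qquad \hat N+1=(\hat n+1)\rho'. \tag{1}$$
The true counts $N$ and $n$ satisfy the same equations with $\mu$ in place of $\rho$. Subtracting the first equation from the second gives, in the two cases,
$$\hat n\,\Delta\rho=1-\rho',\qquad n\,\Delta\mu=1-\mu'. \tag{2}$$
In particular, (1) has a unique solution when $\Delta\rho>0$.

## 3 Under- and over-exploration from pseudo-count totals

The hypothesis is Assumption 1 of Ali Taïga et al. (2018).

**Assumption 1.** There are constants $a,b,c,d>0$ such that, for all histories and abstract pairs,
$$\text{(i)}\quad a\mu\le\rho\le b\mu,\qquad\qquad \text{(ii)}\quad c\le\frac{\Delta\rho}{\Delta\mu}\le d .$$

Condition (ii) and the bounds below refer to pairs with $N<n$, or equivalently $\Delta\mu>0$. When $N=n$, condition (i) forces $\rho=\rho'=1$, and neither the quotient in (ii) nor the pseudo-count is defined.

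**Theorem 1.** *Under Assumption 1,*
$$\frac ad\,n\le\hat n\le\frac bc\,n\qquad\text{and}\qquad \frac{a^2}{d}\,N\le\hat N\le\frac{b^2}{c}\,N .$$

The conclusion printed by Ali Taïga et al. is
$$a^2c\,N\le\hat N\le b^2d\,N. \tag{3}$$
If (ii) is read as $c\le\Delta\mu/\Delta\rho\le d$, then Theorem 1 with $(1/d,1/c)$ in place of $(c,d)$ gives exactly (3). This inverted quotient is the one that appears in their proof. With (ii) as printed, the constants have to change.

**Proposition 1.** *For each bound on $\hat N$ in Theorem 1, there is a two-state model satisfying Assumption 1 that attains it and violates the corresponding bound in (3).*

We can now compare the pseudo-count bonus with that of MBIE-EB.

**Corollary 1.** *Under Assumption 1, let $\beta'=\beta b/\sqrt c$ and $p=b^2d/(a^2c)$. For $N>0$,*
$$\frac{\beta}{\sqrt N}\le\frac{\beta'}{\sqrt{\hat N}}\le\frac{\sqrt p\,\beta}{\sqrt N}.$$

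This is the comparison behind Theorem 3 of Ali Taïga et al., with the same $p$ and a corrected $\beta'$. In their terminology, the left inequality excludes under-exploration and the right one limits over-exploration to a factor $p$. We do not revisit the sample complexity analysis of MBIE-EB itself.

## 4 Correcting for over-estimation

Ali Taïga et al. also show that ground-level pseudo-counts are too large when the model generalizes across states. Their remedy lets one observation add a count to every state of an aggregation.

Fix a ground pair that maps to $x$ and whose aggregation has $g$ states. Let $q,q',q''$ be its ground probabilities after $h$ followed by zero, one and two further observations of that pair. Put $\tau=q'-q$ and $\tau'=q''-q'$. The corrected count $\tilde N$ and its total $\tilde n$ are defined by
$$\tilde N=\tilde nq,\qquad \tilde N+1=(\tilde n+g)q'. \tag{4}$$
We take $q<q'<1/g$, so that $\tilde n$ is uniquely determined and positive. To compute $\tilde N$ without knowing $g$, they require the pattern to continue for one more step:
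$$\tilde N+2=(\tilde n+2g)q''. \tag{5}$$
An *exact induced abstraction* is one whose aggregated states receive equal probability, for every action and history.

**Theorem 2** (Ali Taïga et al., 2018, Theorem 4). *If (4) and (5) hold, then*
$$\tilde N=\frac{2q\tau'}{q''\tau-q\tau'} .$$
*For an exact induced abstraction, (4) alone implies that $\tilde N$ equals both the abstract pseudo-count $\hat N$ and the corrected count of the abstract model.*

The original proof solves for $g$ and substitutes it back. With the subtraction that gave (2), this elimination is unnecessary.

Equation (5) is used in their proof but is not listed in their statement, and it cannot be dropped. In the example of Proposition 1, with $t=1/10$ and $g=1$, we have $(q,q',q'')=(11/20,\,19/30,\,3/4)$. There (4) gives $\tilde N=2.42$, while the formula gives $-77$.

## 5 Related Work

Pseudo-counts and their totals were introduced by Bellemare et al. (2016). The first identity in (2) is implicit in their closed form for $\hat N$. The second is Lemma 3 in the arXiv version of their paper, where it is verified separately. They also introduced the three-ratio factorization, in order to find the limit of $\hat N/N$. That limit has the model's relative learning rate in the denominator, in agreement with Theorem 1. Ostrovski et al. (2017) applied pseudo-counts to neural density models.

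The closest work is Ali Taïga et al. (2018), which contains the only earlier proof of the finite-time bound that we know. The assumption, the rescaling of the bonus and the corrected count are theirs. So is the step of bounding $1-\rho'$ by summing over the other pairs, which we keep. Our contributions are the direct comparison of totals, the shorter derivation of Theorem 2, and the example that settles the constants.

### Conclusion

Subtracting the two equations that define a pseudo-count leaves one linear equation for its total. That equation gives the finite-time comparison with visit counts, with constants that are attained. The same subtraction, done twice, gives the formula for the corrected count.

## Appendix A Proofs

**Theorem 1.** *Under Assumption 1, $\frac ad n\le\hat n\le\frac bc n$ and $\frac{a^2}{d}N\le\hat N\le\frac{b^2}{c}N$.*

*Proof.* Summing (i) at the history $h'$ over all pairs other than $x$ gives $1-\rho'\le b(1-\mu')$. By (2) and (ii),
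$$\hat n\,\Delta\rho\;=\;1-\rho'\;\le\; b(1-\mu')\;=\;b\,n\,\Delta\mu\;\le\;\frac bc\,n\,\Delta\rho .$$
Since $\Delta\rho>0$, we get $\hat n\le\frac bc n$, and so $\hat N=\hat n\rho\le\frac bc n\cdot b\mu=\frac{b^2}{c}N$. For the lower bounds, reverse these inequalities and replace $b,c$ by $a,d$. ∎

**Proposition 1.** *For each bound on $\hat N$ in Theorem 1, there is a two-state model satisfying Assumption 1 that attains it and violates the corresponding bound in (3).*

*Proof.* Take states $0$ and $1$, one action, the identity abstraction and $0<|t|<1/5$. Let the model equal the empirical distribution except after the histories $01$ and $011$, where
$$\rho(1;01)=\frac{1+t}{2},\qquad \rho(0;011)=\frac{1+t}{3}.$$
At these histories the ratios $\rho/\mu$ are $1+t$, $1-t$ and $1-t/2$. So (i) holds with $a=1-|t|$ and $b=1+|t|$.

The quotient in (ii) equals $1$ except for the five updates that start or end at one of these histories:

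| $h\to h'$ | $\rho$ | $\rho'$ | $\Delta\mu$ | $\Delta\rho/\Delta\mu$ |
|---|---|---|---|---|
| $0\to01$ | $0$ | $(1+t)/2$ | $1/2$ | $1+t$ |
| $01\to010$ | $(1-t)/2$ | $2/3$ | $1/6$ | $1+3t$ |
| $01\to011$ | $(1+t)/2$ | $(2-t)/3$ | $1/6$ | $1-5t$ |
| $011\to0110$ | $(1+t)/3$ | $1/2$ | $1/6$ | $1-2t$ |
| $011\to0111$ | $(2-t)/3$ | $3/4$ | $1/12$ | $1+4t$ |

Thus (ii) holds with $c$ and $d$ the smaller and larger of $1-5t$ and $1+4t$. Both are positive, and $cd=1-t-20t^2$. For $h=01$ and $x=1$ we have $N=1$, and (1) and (2) give
$$\hat N=\frac{(1+t)^2}{1-5t}.$$
If $t>0$, this equals $b^2/c$, which exceeds $b^2d$ because $cd<1$. If $-1/20<t<0$, it equals $a^2/d$, which is less than $a^2c$ because $cd>1$. ∎

**Corollary 1.** *Under Assumption 1, for $N>0$, $\beta/\sqrt N\le\beta'/\sqrt{\hat N}\le\sqrt p\,\beta/\sqrt N$.*

*Proof.* Multiplying the bounds on $\hat N$ in Theorem 1 by $c/b^2$ gives $N/p\le c\hat N/b^2\le N$. Take inverse square roots and multiply by $\beta$. ∎

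**Theorem 2.** *Equations (4) and (5) imply $\tilde N=2q\tau'/(q''\tau-q\tau')$. For an exact induced abstraction, (4) implies that $\tilde N$ equals both $\hat N$ and the corrected count of the abstract model.*

*Proof.* Subtracting consecutive equations in (4) and (5) gives
$$\tilde n\,\tau=1-gq'=(\tilde n+2g)\,\tau',$$
so $\tau'>0$. Multiplying the outer terms by $qq''$ gives $\tilde Nq''\tau=(\tilde N+2)q\tau'$, that is,
$$\tilde N\,(q''\tau-q\tau')=2q\tau' .$$
The bracket is nonzero: if $q>0$ the right side is positive, and if $q=0$ the bracket is $q''\tau>0$. This proves the formula.

For an exact induced abstraction, $\rho=gq$ and $\rho'=gq'$. So (4) says that $(\tilde N,\tilde n/g)$ solves (1), and uniqueness gives $\tilde N=\hat N$. For the abstract model each aggregation is a single state, so (4) is (1) itself and its corrected count is also $\hat N$. ∎
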